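# Tracking a Small Set of Experts in Parallel: The Depth of Long-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A master algorithm has long-term memory if it pays the cost $\ln n$ of identifying one of $n$ experts only once, however often that expert returns. The known efficient algorithms of this kind, starting with that of Bousquet and Warmuth, feed their own output back into their weights in each of the $T$ trials. We determine how much of this feedback is needed. Consider algorithms that access the experts through $D$ successive rounds of finite-precision sums, with $W$ sums per round and trial. Over a broad range of parameters, the optimal cost of returning to a known expert is
$$\Theta\!\left(\frac{\ln n}{D\,\log_T W}\right).$$
The lower bound is unconditional and allows unlimited computation. The upper bound is attained by a stack of Bayesian updates in which each layer mixes the past posteriors of the layer below. At polynomial width, full long-term memory therefore requires depth $\Theta(\ln n/\ln T)$ in the worst case. We also show that the predictions of the original Mixing Algorithm are P-hard to approximate, although its loss bound can be attained, up to a constant factor, in parallel time $O(\log^2(nT))$.

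**Keywords:** On-line learning, shifting experts, long-term memory, parallel algorithms, adaptive queries.

## 1. Introduction

In prediction with expert advice, a master algorithm combines the predictions of $n$ experts over $T$ trials. Its *regret* is its total loss minus that of a comparator. Suppose the comparator changes experts $k$ times. For the square loss or the entropic loss, the Fixed Share Algorithm of Herbster and Warmuth (1998) has regret $O(k\ln n+k\ln T)$. It identifies the good expert anew after every shift.

Freund asked what can be saved when the comparator uses a pool of only $m\ll k$ experts. Bousquet and Warmuth (2002) obtained regret $O(m\ln n+k\ln T)$ by mixing past posteriors into the current one. The saving is large whenever $\ln n\gg\ln T$.

The two algorithms differ in an essential way. Fixed Share is Bayes' rule for a hidden Markov model, and its unnormalized weights obey a linear recurrence. The Mixing Algorithm reuses *normalized* posteriors, each shaped by all earlier mixing. Bousquet and Warmuth asked whether their update also has a Bayesian explanation. Koolen, Adamskiy and Warmuth (2012) gave one in terms of sleeping experts. However, a sleeping expert is charged the master's own loss, so the feedback remains. It is also present in the later algorithms of Zheng et al. (2019) and Robinson and Herbster (2021).

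We ask whether long-term memory *requires* this feedback, and how many levels of it. This also bears on whether the trials can be processed in parallel, an issue that separates linear from nonlinear recurrent models in general (Merrill et al., 2026).

In all of the above algorithms the experts interact only through sums, such as normalization constants. We therefore let a master request approximate sums, over the experts, of arbitrary functions of each expert's history. Its *depth* $D$ is the number of successive rounds of such requests. Its *width* $W$ is the number of requests per round and trial. Fixed Share has depth one, and the Mixing Algorithm has depth $T$.

Our main result is that, under the conditions of Corollary 10, the optimal regret is
$$\Theta\!\left(\frac{k\ln n}{D\log_T W}\right).$$
At polynomial width, the cost of recalling an expert times the depth is thus proportional to the cost of learning it. Constant depth saves only a constant factor over Fixed Share. Depth $\ln n/\ln T$ gives the full benefit of memory.

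The upper bound cuts the telescoping argument of Bousquet and Warmuth into short chains. Most of the work lies in the lower bound. We build groups of experts such that each round uncovers only one group. A sum can isolate extremely rare histories, so it is not enough for the groups to look alike on average. We control the rare histories with a reverse hypercontractive inequality.

We know of no earlier bounds on the depth of long-term memory. The lower bounds of Assos, Brahmbhatt and Hazan (2026) concern running time for continuous comparators. Hiding a random partition and revealing one part per round goes back to Karp, Upfal and Wigderson (1988); see also Balkanski and Singer (2018). A trade-off between rounds and the logarithm of the width is known for boosting (Karbasi and Larsen, 2024; da Cunha et al., 2024). Our approximate sums are a variant of statistical queries (Kearns, 1998).

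Section 2 defines the model. Sections 3 and 4 present and analyze two algorithms. Section 5 proves the lower bound, and Section 6 treats parallel running time and P-hardness. We end with open problems.

## 2. Preliminaries

In trial $t$, expert $i$ predicts $x_{t,i}\in[0,1]$, the master predicts $\hat y_t\in[0,1]$, and the outcome $y_t\in[0,1]$ is revealed. The losses are $L_{t,i}=L(y_t,x_{t,i})$ and $L_{t,A}=L(y_t,\hat y_t)$. We write $L_t$ for the vector of expert losses and $\mathcal P_n$ for the probability simplex, and we assume $T\ge3$.

Throughout, $L$ is the square loss with $c=2$ or the entropic loss with $c=1$, and $\eta=1/c$. In both cases (Kivinen and Warmuth, 1999), every $v\in\mathcal P_n$ satisfies
$$L(y,v\cdot x)\le-c\ln\sum_i v_ie^{-\eta L(y,x_i)}. \tag{1}$$

A comparator is a sequence $u_1,\dots,u_T\in\mathcal P_n$. It has $k$ shifts and a pool of size $m$ if it consists of $k+1$ constant *sections* and takes $m$ distinct values. The regret against it is $\sum_tL_{t,A}-\sum_tL_t\cdot u_t$. We consider only comparators of finite loss.

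For non-negative vectors, $|a|$ is the sum of the components and $a\circ a'$ is the componentwise product. Let $e_{s,t}$ have components $\exp(-\eta\sum_{t'=s}^tL_{t',i})$, with $e_{s,s-1}=\mathbf 1$. We use $\Delta(u,a)=\sum_iu_i\ln(u_i/a_i)$ even when $a$ is not normalized. The following facts are essentially Lemmas 2 and 4 of Bousquet and Warmuth (2002).

**Lemma 1** *Let $u\in\mathcal P_n$, and let $a$ and $p$ be non-negative vectors that are positive on the support of $u$.*

1. *If $p=a\circ e_{s,t}/Z$, then $-\ln Z=\eta\sum_{t'=s}^tL_{t'}\cdot u+\Delta(u,a)-\Delta(u,p)$.*
2. *If $a\ge\beta p$ with $\beta>0$, then $\Delta(u,a)\le\Delta(u,p)+\ln(1/\beta)$.*
3. *$\Delta(u,p)\ge-\ln|p|$.*

**Proof** The first two statements follow by substitution, and the third by Jensen's inequality. ■

**Definition 2** *A* query *at trial $t$ is a function $f\ge0$ of an expert's index and its predictions so far. Its* value *is*
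$$\sum_{i=1}^nf(i,x_{1,i},\dots,x_{t,i}).$$
*An* admissible answer *at tolerance $\tau$ is any number within a factor $e^{\pm\tau}$ of the value.*

*An algorithm has* depth $D$ *and* width $W$ *if it sees the experts only through queries, arranged in $D$ rounds with at most $W$ queries per round and trial, subject to the following rules.*

- *A query of round $j$ at trial $t$ may depend on random bits, on $y_1,\dots,y_{t-1}$, and on the answers of rounds before $j$ at trials up to $t$.*
- *The prediction $\hat y_t$ may depend on random bits, on $y_1,\dots,y_{t-1}$, and on all answers at trials up to $t$.*

*Regret bounds must hold for all admissible answers.*

Given the data, all queries of one round can be evaluated simultaneously. Neither the functions $f$ nor the computations between rounds are restricted. The model therefore includes networks that run an arbitrary causal sequence model on each expert and connect the experts through $D$ stages of pooling or normalization. Some tolerance is necessary, since one exact real number could encode all the histories.

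Our algorithms predict with $w\cdot x_t/|w|$ for a non-negative vector $w$. Suppose that $w\cdot x_t$ and $w\cdot(\mathbf 1-x_t)$ are known within factors $e^{\pm\tau}$. Then the log-odds of the prediction are known within $2\tau$. Both losses are 1-Lipschitz in the log-odds, so this error costs at most $2\tau$ per trial.

## 3. The Algorithms

The main algorithm is given in Figure 1. Each layer applies the Loss Update to every interval of trials. Its prior is a mixture of the past posteriors of the layer below, so no layer mixes its own posteriors. The master is a generalized share update (Cesa-Bianchi et al., 2012) that shares to the average prior of the layers. With one layer it is Fixed Share.

---

**Parameter:** number of layers $H\le T$. Put $\alpha=1/T$.

**Initialization:** $a^1_s=\frac1n\mathbf 1$ for all $s$, and $Y_0=1$.

**For** $j=1,\dots,H$:

- **Loss Update:** for all $s\le t$,
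$$Z^j_{s,t}=|a^j_s\circ e_{s,t}|,\qquad p^j_{s,t}=\frac{a^j_s\circ e_{s,t}}{Z^j_{s,t}}\quad(\text{or }\mathbf 0\text{ if }Z^j_{s,t}=0).$$
- **Mixing Update:** for all $s$,
$$a^{j+1}_s=\frac1{T^2}\Big(\frac1n\mathbf 1+\sum_{s'\le t'<s}p^j_{s',t'}\Big).$$

**Prediction:** in trial $t$ predict $w_t\cdot x_t/|w_t|$, where
$$w_t=\frac\alpha H\sum_{s\le t}\sum_{j\le H}(1-\alpha)^{t-s}\,Y_{s-1}\;a^j_s\circ e_{s,t-1},\qquad
Y_t=\frac\alpha H\sum_{s\le t}\sum_{j\le H}(1-\alpha)^{t-s}\,Y_{s-1}Z^j_{s,t}.$$

*Figure 1: The Stacked Mixing Algorithm*

---

The algorithm is on-line, because $a^j_s$ depends only on trials before $s$.

Our second algorithm, the *Greedy Stack*, is meant for very small pools. Layer $0$ always predicts $1/2$. Each layer $j\ge1$ keeps two weights per expert $i$:

- an *awake* weight, initially $\alpha/n$, attached to the prediction of expert $i$;
- an *asleep* weight, initially $(1-\alpha)/n$, attached to the prediction of layer $j-1$.

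The layer predicts with the weighted average of these $2n$ predictions. Each weight is then multiplied by $e^{-\eta\cdot\text{loss}}$ and passes a fraction $\alpha=1/T$ to the other weight of its pair. The master outputs the prediction of layer $D$. This is the two-state chain of Koolen et al. (2012), except that a sleeping expert follows the layer below instead of the master. It has depth $D$ and width two.

*Table 1: Depth, width and regret*

| Algorithm | Depth | Width | Regret, up to constants |
|---|---|---|---|
| Fixed Share | $1$ | $3T$ | $k\ln n+k\ln T$ |
| Mixing Algorithm | $T$ | $O(1)$ | $m\ln n+k\ln T$ |
| Stacked Mixing | $D$ | $T^{5h}$ | $(m+\frac{k}{Dh})\ln n+k\ln T$ |
| Greedy Stack | $\lceil m\ln T\rceil$ | $2$ | $m\ln n+k\ln T$ |

## 4. Analysis of the Algorithms

### 4.1 Bound for the Stacked Mixing Algorithm

We first assume exact arithmetic.

**Theorem 3** *Against every comparator with $k$ shifts and a pool of size $m$, the Stacked Mixing Algorithm has regret at most*
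$$c\Big(m+\frac kH\Big)\ln n+4c(k+1)\ln T.$$

**Proof** The definitions give $Y_t=|w_t\circ e_{t,t}|$ and
$$w_{t+1}=(1-\alpha)\,w_t\circ e_{t,t}+\alpha Y_t\,\frac1H\sum_ja^j_{t+1}.$$
Each prior has mass at most one, so $|w_t|\le Y_{t-1}$. By (1),
$$L_{t,A}\le c\ln(Y_{t-1}/Y_t). \tag{2}$$
Sum (2) over a section $[s,t]$ and keep one term in the definition of $Y_t$. For *any* layer $j$, the master's loss in that section is then at most
$$-c\ln Z^j_{s,t}+c\ln\frac H\alpha+c(t-s)\ln\frac1{1-\alpha}. \tag{3}$$

For each member $u$ of the pool, list its sections in order and cut the list into *chains* of $H$ sections, the last possibly shorter. There are at most $m+k/H$ chains. Apply (3) with layer $j$ to the $j$-th section $[s_j,t_j]$ of each chain.

The Mixing Update ensures $a^{j+1}_{s_{j+1}}\ge T^{-2}p^j_{s_j,t_j}$. By Lemma 1, a chain of $J$ sections therefore satisfies
$$-\sum_{j=1}^J\ln Z^j_{s_j,t_j}\le\eta\sum_{j=1}^J\sum_{t=s_j}^{t_j}L_t\cdot u+\Delta\big(u,\tfrac1n\mathbf 1\big)-\Delta\big(u,p^J_{s_J,t_J}\big)+2(J-1)\ln T.$$
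The first divergence is at most $\ln n$, and the second is non-negative. Summing over the chains bounds the regret by
$$c\Big(m+\frac kH\Big)\ln n+2ck\ln T+c(k+1)\ln(HT)+c.$$
The claim follows because $H\le T$. ■

### 4.2 Trading Depth for Width

**Corollary 4** *Let $Dh\le T$ and $\tau\le1/2$. There is an algorithm of depth $D$ and width $T^{5h}$ whose regret is at most*
$$c\Big(m+\frac k{Dh}\Big)\ln n+4c(k+1)\ln T+5c\tau T.$$

**Proof** Take $H=Dh$ and evaluate $h$ layers per round. Let $j_0$ be the first layer of a round. At trial $t$, query all sums
$$|g\circ e_{I_1}\circ\dots\circ e_{I_h}\circ x|.$$
Here $g\in\{\frac1n\mathbf 1,a^{j_0}_1,\dots,a^{j_0}_t\}$, the $I$'s are possibly empty intervals in $[1,t-1]$, and $x\in\{\mathbf 1,x_t,\mathbf 1-x_t\}$. These queries depend only on earlier rounds. Their number is at most $3(T+1)T^{2h}\le T^{5h}$.

By induction on $j$, every sum needed from the layers $j_0\le j<j_0+h$ is a non-negative combination of these sums. Its coefficients are determined by the normalizers of lower layers. We form the same combination of the answers. The resulting estimate of $Z^j_{s,t-1}$ is computed once, at trial $t$, and replaces that normalizer everywhere in Figure 1. Normalizers ending at $T$ occur only in the analysis and are taken to be exact.

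Each estimate is within $e^{\pm\tau}$ of the true mass of the vector it normalizes, so errors do not compound. The priors still have mass at most one. Moreover, $|w_t\circ e_{t,t}|\ge e^{-\tau}Y_t$ and $|w_t|\le e^\tau Y_{t-1}$. Including the error in the prediction, (2) gains at most $2c\tau+2\tau$ per trial. The last divergence of each chain is now at least $-\tau$. The rest of the proof of Theorem 3 is unchanged. ■

### 4.3 Bound for the Greedy Stack

**Theorem 5** *Against every comparator with $k$ shifts and a pool of size $m$, the Greedy Stack of depth $D$ has regret at most*
$$cm(\ln n+1)+2c(k+1)\ln T+Te^{-D/m}+2m\tau T.$$

**Proof** We use the usual greedy argument (Nemhauser et al., 1978). Let $R_j$ be the regret of layer $j$. For a member $u$ of the pool with $k_u$ sections, let $R_j(u)$ be the part of $R_j$ incurred in those sections.

By (1), the loss of layer $j$ is at most $2\tau T$ plus $-c$ times the logarithm of its final total weight. That weight is a sum over experts and paths of the two-state chain. The path that is awake exactly in the sections of $u$ has prior weight at least $T^{-2k_u}/(en)$. Keep only this path for expert $i$, and average the resulting bound over $i$ drawn from $u$. This gives
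$$R_j\le R_{j-1}-R_{j-1}(u)+c(\ln n+1+2k_u\ln T)+2\tau T.$$
Averaging over the pool,
$$R_j\le\Big(1-\frac1m\Big)R_{j-1}+c\Big(\ln n+1+\frac{2(k+1)}m\ln T\Big)+2\tau T.$$
Iterate this inequality, starting from $R_0\le T$. ■

## 5. A Matching Lower Bound

Theorem 5 shows that a lower bound can hold only if the pool is not too small compared with the depth. A pool of size polynomial in $D\ln(WT)$ turns out to suffice.

**Theorem 6** *Let $32\le m\le k<T$ and $0<\tau\le1$. Put*
$$b=\lfloor m^{1/5}\rfloor,\qquad r=4D\big(\lceil\log_b(WT)\rceil+6\big),$$
*and suppose that $r\le b$ and $\ln n\ge9r\ln(T/\tau)$. For every randomized algorithm of depth $D$ and width $W$, there are binary outcomes, predictions in $\{0,\frac12,1\}$ and admissible answers for which the expected regret is at least*
$$\frac k{20}\left\lfloor\min\Big\{\frac{\ln n}{9r},\frac Tk\Big\}\right\rfloor.$$
*The comparator uses at most $m$ single experts and has at most $k$ shifts.*

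The experts will form $2D$ groups of rapidly decreasing size. Each group knows the outcomes in its own random set of sections. We show that a query cannot see past the largest group whose set is still unknown.

The danger is that a query singles out a rare kind of history that a small group happens to contain. To prevent this, each group receives a budget. It divides the budget, in all possible ways, between drawing many random histories and including all local modifications of them. A slightly larger budget then matches any luck of the smaller groups.

### 5.1 The Construction

Let $\ell$ be the rounded minimum in Theorem 6, and set
$$\kappa=\lceil\log_b(WT)\rceil+4,\quad \rho=2\kappa+4,\quad r_j=(2D+1-j)\rho,\quad \delta=2b^{2-\kappa},\quad M=b^\rho\lceil1/\tau\rceil.$$
Then $r_1=r\le b$. In particular, $b\ge28D$ and $\kappa\le b/4$.

The first $k\ell$ trials form $k$ sections of length $\ell$, whose outcomes are independent fair bits. In any remaining trials, all predictions and outcomes are zero. These trials cannot decrease the regret, and we ignore them.

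An expert is described by a *word* in $\Sigma^k$, where $\Sigma=\{0,1\}^\ell\cup\{\bot\}$. Each letter gives its predictions in one section, and $\bot$ means predicting $1/2$ throughout. For a set $A$ of sections, the word $z(A)$ has the true outcomes on $A$ and $\bot$ elsewhere. The Hamming distance between $z(A)$ and $z(A')$ is $|A\triangle A'|$.

Assign each section independently and uniformly to one of the sets $P_1,\dots,P_{2D}$. Group $j$ is the following multiset of words.

1. For each $\nu=0,\dots,r_j$, draw $b^\nu$ independent *cores*, which form *class* $\nu$. A core contains each section of $P_j$ independently with probability $\pi=b^{-3}$.
2. For each core $A$ of class $\nu$, include every word within distance $r_j-\nu$ of $z(A)$.
3. Take $M^{2D-j}$ copies of the resulting multiset.

The total number $N$ of words is deterministic. There are at most $b^2$ classes in all, so
$$M\le N\le b^2M^{2D}b^r(1+k2^\ell)^r.$$
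Since $28\le b\le T^{1/5}$,
$$\ln N\le r\big(0.6\ln T+\ln(4T/\tau)+\ell\ln2\big)\le3r\max\{\ell,\ln(T/\tau)\}\le\tfrac13\ln n. \tag{4}$$

Give each of the $N$ words an independent uniform index in $\{1,\dots,n\}$. Unused indices receive the blank word $\bot^k$. By (4), two indices collide with probability at most $N^2/n\le\delta$. In that event we make all experts blank.

### 5.2 Each Group Hides the Later Ones

We need a reverse hypercontractive inequality of the type introduced by Borell (1982). The bounded-ratio hypothesis lets it apply to our setting, in which a core cannot contain elements outside $P_j$.

**Lemma 7** *Let $P$ contain each element of a finite set $U$ independently with probability $\sigma$. Let $A$ contain each element of $P$ independently with probability $\pi$. Suppose that $F:2^U\to(0,\infty)$ changes by a factor of at most $b$ when one element is added or removed. If $\varepsilon=2\pi b<1$, then*
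$$\mathbb E\left[\frac1{\mathbb E[F(A)\mid P]}\right]\le\big(\mathbb E\,F(A)^{1-\varepsilon}\big)^{-1/(1-\varepsilon)}.$$

**Proof** See Appendix A. ■

For the rest of this subsection fix $j\le D$. Condition on all outcomes, on $P_1,\dots,P_{j-1}$, and on groups $1,\dots,j-1$ with their indices. For $\varphi:\Sigma^k\to[0,\infty)$, let $S_j(\varphi)$ be the sum of $\varphi$ over group $j$. Let $S_{>j}(\varphi)$ be its sum over all later groups.

**Lemma 8** *For every $\varphi$ there is a non-random number $\Phi\ge0$ such that*
$$\Pr[S_{>j}(\varphi)>\Phi]\le\delta\qquad\text{and}\qquad\Pr[S_j(\varphi)<Mb^{-4}\Phi]\le\delta.$$

**Proof** Let $U$ be the set of sections outside $P_1,\dots,P_{j-1}$. Each $P_{j'}$ with $j'\ge j$ contains the elements of $U$ independently with probability $\sigma=1/(2D-j+1)$. Hence all cores of groups $j'\ge j$ have the same marginal law $\mu$.

For $A\subseteq U$, let $g_q(A)$ be the sum of $\varphi$ over the ball of radius $q$ around $z(A)$. Inclusion of balls gives
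$$g_{q+d}(A')\ge g_q(A)\qquad\text{whenever }|A\triangle A'|\le d. \tag{5}$$
Let $\theta_{q,i}$ be the largest $\theta$ with $\mu(g_q\ge\theta)\ge b^{-i}$. Then $\mu(g_q>\theta_{q,i})<b^{-i}$. Define
$$\Gamma=\max\big\{b^{\nu-i}\theta_{q,i}\ :\ q,\nu\ge0,\ \ q+\nu\le r_j-\rho,\ \ 1\le i\le\nu+\kappa\big\}.$$
We first compare the groups before the copies of step 3 are made.

*The later groups.* Consider class $\nu$ of a later group, with radius $q$. Then $q+\nu\le r_j-\rho$. Except with probability $b^{-\kappa}$, none of its $b^\nu$ cores has $g_q>\theta_{q,\nu+\kappa}$. The expected contribution of the cores at or below this threshold is at most
$$b^\nu\sum_{i=1}^{\nu+\kappa}b^{1-i}\theta_{q,i}\le(\nu+\kappa)\,b\,\Gamma\le b^2\Gamma.$$
By Markov's inequality, the class contributes at most $b^{\kappa+2}\Gamma$, except with total probability $2b^{-\kappa}$. There are at most $b^2$ classes. So the later groups together contribute at most $b^{\kappa+4}\Gamma$, except with probability $\delta$.

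*Group $j$.* Let $(q,\nu,i)$ attain the maximum in $\Gamma$, and put $G=\{A\subseteq U:g_q(A)\ge\theta_{q,i}\}$. Apply Lemma 7 to
$$F(A)=b^{-\operatorname{dist}(A,G)},$$
with $\varepsilon=2b^{-2}$. We have $\mathbb E F^{1-\varepsilon}\ge\mu(G)\ge b^{-i}$. Also $i/(1-\varepsilon)\le i+1$, because $i\le b$. Set $i'=i+\kappa+1$. By Markov's inequality, except with probability $b^{-\kappa}$, the set $P_j$ is such that a random core $A$ of group $j$ satisfies
$$\sum_{d\ge0}b^{-d}\Pr[\operatorname{dist}(A,G)=d\mid P_j]\ge b^{-i'}.$$
The terms with $d>i'$ total at most $b^{-i'-1}$. There are fewer than $b-1$ other terms, since $i'\le\nu+2\kappa+1\le r_j-3$. Hence some $d\le i'$, determined by $P_j$, has
$$\Pr[\operatorname{dist}(A,G)=d\mid P_j]\ge b^{d-i'-1}.$$

Now take class $\nu'=\nu+\rho-d$ of group $j$. It exists because $0\le\nu'\le r_j$, and its radius is $r_j-\nu'\ge q+d$. Given $P_j$, the number of its cores at distance $d$ from $G$ is binomial, with mean at least
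$$b^{\nu'+d-i'-1}=b^{\nu+\kappa+2-i}\ge b^2.$$
By the Chernoff bound, this number is at least $b^{\nu+\kappa-i}$, except with probability $e^{-b^2/8}\le b^{-\kappa}$. By (5), each such core contributes at least $\theta_{q,i}$. Group $j$ therefore contributes at least $b^\kappa\Gamma$, except with probability $2b^{-\kappa}\le\delta$.

Restoring the copies gives the lemma with $\Phi=M^{2D-j-1}b^{\kappa+4}\Gamma$. ■

A query may also depend on the indices. We regard it as a function $f(i,z)$ of an index and a word. Define its *provisional answer* in round $j$ as the sum of $f$ over groups $1,\dots,j$, plus the sum of $f(i,\bot^k)$ over the indices that these groups do not use.

**Lemma 9** *For a fixed query, the probability that no indices collide and yet the provisional answer is not admissible is at most $6\delta$.*

**Proof** Let $X_j$ and $X_{>j}$ be the sums of $f$ over group $j$ and over the later groups. For $\lambda>0$ put
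$$\varphi_\lambda(z)=1-\frac1n\sum_ie^{-\lambda f(i,z)}.$$
The indices are independent. Conditionally on the words, we therefore have
$$\mathbb E\,e^{-\lambda X_{>j}}\ge1-S_{>j}(\varphi_\lambda),\qquad\mathbb E\,e^{-\lambda X_j}\le e^{-S_j(\varphi_\lambda)}. \tag{6}$$

Call $\lambda$ *small* if $\Pr[S_{>j}(\varphi_\lambda)>\delta]\le\delta$. Every $\lambda$ close enough to zero is small. For small $\lambda$, (6) and Markov's inequality give $\Pr[X_{>j}\ge1/\lambda]\le3\delta$. If all $\lambda$ are small, it follows that $X_{>j}=0$, except with probability $3\delta$.

Otherwise choose a small $\lambda$ such that $2\lambda$ is not small. The number $\Phi$ that Lemma 8 assigns to $\varphi_{2\lambda}$ must then exceed $\delta$. Put $Q=b^{\kappa+2}\lceil1/\tau\rceil$. Except with probability $\delta$,
$$S_j(\varphi_{2\lambda})\ge Mb^{-4}\delta=2Q.$$
For such words, (6) gives $\Pr[2\lambda X_j\le Q]\le e^{-Q}\le\delta$. Outside these exceptional events, $X_{>j}<1/\lambda<2X_j/Q$.

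In both cases $X_{>j}\le\tau X_j/2$, except with probability $5\delta$.

Let $S\ge X_j$ be the provisional answer. Without collisions, the true value is $S+X_{>j}-X'$, where $X'$ collects the blank terms displaced by the later groups. Given groups $1,\dots,j$, the mean of $X'$ is at most $NS/n$. By (4), $X'\le\tau S/2$, except with probability $2N/(n\tau)\le\delta$. The value then lies between $(1-\tau/2)S$ and $(1+\tau/2)S$, so $S$ is admissible. ■

### 5.3 Proof of Theorem 6

In the *provisional run*, every query receives its provisional answer. In the *real run*, it receives that answer if it is admissible, and the exact value otherwise.

In the provisional run, the queries of round $j$ are determined by the algorithm's random bits, the outcomes and groups $1,\dots,j-1$. Lemma 9 therefore applies to each of them. There are at most $DWT$ queries, and $\delta\le2/(b^2WT)$. So the two runs coincide, except with probability
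$$(6DWT+1)\delta\le\frac{12D}{b^2}+\delta<\frac1{40}.$$

Groups $1,\dots,D$ depend on the outcomes only in the sections of $P_1\cup\dots\cup P_D$. Indeed, each of their balls is determined by its center, which is blank in all other sections. In a trial of any other section, the outcome is thus a fair bit independent of the provisional prediction. In such a trial $|y_t-\hat y_t|\ge1/2$ with probability at least $1/2$.

The expected number of these trials is $k\ell/2$. Let $c_0=L(0,\frac12)=L(1,\frac12)\ge\frac14$. An error of at least $1/2$ costs at least $c_0$. Hence the real run has expected loss at least
$$c_0k\ell\Big(\frac14-\frac1{40}\Big).$$

For the pool, take one expert with word $z(A)$ for each core $A$ of class $4$ in each group. This makes $2Db^4\le m$ experts. A given section lies in none of these cores with probability $(1-b^{-3})^{b^4}\le e^{-b}$. The comparator has loss zero in each covered section and $c_0\ell$ in each other section. Allowing for collisions, its expected loss is at most $c_0k\ell(e^{-b}+\delta)$.

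The expected regret is therefore at least $c_0k\ell/5\ge k\ell/20$. Some fixed realization of the construction attains this bound. ■

### 5.4 Relating the Bounds to the Depth

**Corollary 10** *For every $\gamma>0$ there is a constant $C$ with the following property. Let $\tau=1/T$, $W\ge T^5$, $m\ge T^\gamma$ and $k<T$, and put $E=D\log_TW$. Suppose that*
$$CE\le m^{1/5},\qquad mE\le k,\qquad CE\ln T\le\ln n\le ET/k.$$
*Then the optimal worst-case regret at depth $D$ and width $W$, against comparators with at most $k$ shifts and a pool of size at most $m$, lies between*
$$\frac1C\cdot\frac{k\ln n}E\qquad\text{and}\qquad C\cdot\frac{k\ln n}E.$$

**Proof** For the upper bound, use Corollary 4 with $h=\lfloor\frac15\log_TW\rfloor$, so that $Dh\ge E/10$. By the hypotheses, both $m\ln n$ and $k\ln T$ are at most $k\ln n/E$.

For the lower bound, $b\ge T^{\gamma/10}$ once $C\ge4$. Hence $r\le C_1E$, where $C_1$ depends only on $\gamma$. For large $C$ the hypotheses of Theorem 6 hold, and both terms of its minimum are $\Omega(\ln n/E)$. ■

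For example, let $n=2^d$, $m=d^5$, $k=d^6$ and $T=d^7$. The Mixing Algorithm pays $O(\ln d)$ per shift. Any algorithm of polynomial width with the same guarantee needs depth $\Omega(d/\ln d)$, and that depth suffices. At constant depth, the same guarantee needs width $n^{\Omega(1)}$.

## 6. Additional Observations

### 6.1 Parallel Running Time

Definition 2 allows unlimited computation, but Figure 1 needs little. Given the numbers $e^{-\eta L_{t,i}}$, one layer takes $O(nT^2)$ arithmetic operations and $O(\log(nT))$ parallel steps. The $Y_t$ solve a triangular linear system, which repeated squaring handles in $O(\log^2T)$ steps.

Take $H=\min\{T,\lceil\ln n/\ln T\rceil\}$. Then all $T$ predictions are computed in $O(\log^2(nT))$ parallel arithmetic steps with polynomial work. By Theorem 3, the regret is $O(m\ln n+(k+1)\ln T)$ for all $m$ and $k$ simultaneously.

### 6.2 P-Hardness

It was necessary to change the algorithm. Recall that the Mixing Algorithm starts from the uniform posterior $p_0$. It forms $v_t=\sum_{q<t}\beta_t(q)p_q$, where $\beta_t$ is a probability vector. It then predicts $v_t\cdot x_t$ and sets $p_t\propto v_t\circ e_{t,t}$.

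**Theorem 11** *Fix a constant $a$ and a mixing scheme with $\beta_t(t-1)\ge1/2$ and $\beta_t(q)\ge T^{-a}$ for all $q<t$. For the entropic loss with binary predictions and outcomes, it is P-hard to decide whether the last prediction of the Mixing Algorithm is at least $0.4$ or at most $0.1$.*

This covers the Uniform Past and Decaying Past schemes with any share parameter between $1/T$ and $1/2$.

**Proof** We reduce from evaluating a circuit of $g$ NOR gates with fan-in at most two, which is P-complete (Greenlaw et al., 1995). A gate without inputs has value one.

Put $T=2g+2$, $B=\lceil\max\{T^a,2T\}\rceil$, $K=(2B)^{20}$ and $n=K^5$. Give each gate $2T$ experts, called its *copies*. Also set aside $2g+1$ disjoint *crowds* of $K^3$ experts each.

All outcomes are one. In each trial a set $G$ of experts predicts one and the others predict zero. The posterior is then $v_t$ conditioned on $G$.

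Let $\omega_i$ be the largest posterior weight of expert $i$ so far, initially $K^{-5}$. Write $\omega(G)=\sum_{i\in G}\omega_i$, so that a fresh crowd has total $K^{-2}$. Always $\omega_i/B\le v_{t,i}\le\omega_i$. A trial leaves $\omega_i$ unchanged outside $G$. For $i\in G$, it produces a posterior weight within a factor $B$ of $\omega_i/\omega(G)$.

Process the gates in topological order, with two trials each. In both trials, $G$ consists of the copies of the gate, a fresh crowd, and one copy of each input gate that has not yet served as an input. We claim that afterwards each copy has $\omega_i\ge K^{-1.1}$ if the gate has value one, and $\omega_i\le K^{-2.5}$ otherwise.

- Suppose all inputs are zero. In the first trial $\omega(G)\in[K^{-2},2K^{-2}]$, so each copy reaches $\omega_i\in[K^{-3}/(2B),BK^{-3}]$. The same range for $\omega(G)$ therefore holds in the second trial. It yields $\omega_i\ge K^{-1}/(4B^2)=K^{-1.1}$.
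- Suppose some input is one. Then $\omega(G)\ge K^{-1.1}$ in both trials. Each copy ends with $\omega_i\le K^{-5}(BK^{1.1})^2\le K^{-2.5}$.

In trial $T-1$, let $G$ consist of a fresh crowd and an unused copy of the output gate. The posterior weight of that copy is at least $0.9$ if the output is one, and at most $BK^{-0.5}\le0.1$ otherwise. In trial $T$, only that copy predicts one. The master's prediction is accordingly at least $0.45$ or at most $0.1$. The instance can be written in logarithmic space. ■

## 7. Conclusion

For algorithms of polynomial width that combine experts through sums, feedback is essential to long-term memory. With $D$ levels of it, a returning expert costs a fraction $\Theta(1/D)$ of its original price, until that cost reaches the order of $\ln T$. Additional width helps only logarithmically.

Several questions remain. The bounds match up to constants when the pool is polynomial in $T$. For smaller pools covered by Theorem 6, they differ by a factor of order $\ln T/\ln m$. We also do not know the optimal regret for depths between $m^{1/5}$ and $m$, where Theorem 6 has ceased to apply and Theorem 5 does not yet help. Finally, the lower bound concerns the model of Definition 2. It does not cover unrestricted circuits or attention between all pairs of experts, and it would be interesting to know whether these can remember at smaller depth.

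## Appendix A: Proof of Lemma 7

Write $\zeta=1-\varepsilon$. First let $U$ have one element. By scaling, assume $F(\emptyset)=1$ and $F(U)=1+x$, where $-1<x\le b-1$. The left side of the inequality is
$$1-\frac{\sigma\pi x}{1+\pi x}\le\exp\Big(-\sigma\pi\,\frac x{1+\pi x}\Big).$$
The right side is
$$\big(1+\sigma\pi((1+x)^\zeta-1)\big)^{-1/\zeta}\ge\exp\Big(-\sigma\pi\,\frac{(1+x)^\zeta-1}\zeta\Big).$$
It suffices to show that
$$\psi(x)=\frac x{1+\pi x}-\frac{(1+x)^\zeta-1}\zeta\ge0.$$
We have $\psi(0)=0$, and $\psi'(x)$ has the sign of $\pi b\ln(1+x)-\ln(1+\pi x)$. For $0\le x\le b-1$ this is non-negative, because $b\ln(1+x)\ge bx/(1+x)\ge x$. For $x<0$ it is non-positive, because $\pi b\ln(1+x)\le\pi\ln(1+x)\le\ln(1+\pi x)$. Hence $\psi\ge0$.

For general $U=\{1,\dots,J\}$, define
$$F_s=\mathbb E\big[F(A)\mid P\cap[1,s],\ A\cap(s,J]\big],\qquad V_s=\big(\mathbb E\big[F_s^\zeta\mid P\cap[1,s]\big]\big)^{1/\zeta}.$$
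Then $V_0=(\mathbb EF^\zeta)^{1/\zeta}$ and $V_J=\mathbb E[F\mid P]$.

Fix $P\cap[1,s-1]$. Let $F^0$ and $F^1$ be the restrictions of $F_{s-1}$ to $s\notin A$ and $s\in A$. These are functions of $A\cap(s,J]$ whose ratio lies in $[1/b,b]$. The numbers $\chi_0=(\mathbb E(F^0)^\zeta)^{1/\zeta}$ and $\chi_1=(\mathbb E(F^1)^\zeta)^{1/\zeta}$ therefore also have a ratio in this range.

If $s\notin P$, then $V_s=\chi_0$. If $s\in P$, then $F_s=(1-\pi)F^0+\pi F^1$, and the reverse Minkowski inequality gives $V_s\ge(1-\pi)\chi_0+\pi\chi_1$. The one-element case now yields
$$\mathbb E\big[1/V_s\mid P\cap[1,s-1]\big]\le\big((1-\sigma\pi)\chi_0^\zeta+\sigma\pi\chi_1^\zeta\big)^{-1/\zeta}=1/V_{s-1}.$$
Iterating gives $\mathbb E[1/V_J]\le1/V_0$. ■
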